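# The Width of Reuse: Cache Dimensions for Uniform Approximation of Path Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A reusable graph cache stores one vector per vertex and per ordered vertex pair, and answers each path query from some of these vectors. Guichaoua and Laine characterized the predictions that their StrikeTwice architecture approximates from such a cache when its width is unrestricted. They asked whether caches can be compressed.

We determine, up to constant factors, the least width that preserves universality. We consider scalar predictions on paths with a fixed number $k$ of positions, in $n$-vertex graphs with scalar real features. Width one suffices for $k\le2$. For every $k\ge3$, ordered selection needs width $\Theta(n^2)$, even when two-dimensional folklore Weisfeiler–Leman (2-FWL) refinement distinguishes all vertices of every input. Joint reading needs width $\Theta(n)$ on those graphs and $\Theta(n^2)$ in general. With vertex identifiers, the two widths become $\Theta(n^{2-4/k})$ and $\Theta(n^{1-2/k})$.

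The lower bounds hold for every continuous equivariant encoder. The upper bounds with identifiers come from a general theorem: when each query reads a prescribed set of boundedly many cells, a Hall-type density determines the optimal cell width up to a constant factor. All results concern worst-case error on compact sets, with real coordinates of unlimited precision.

## 1 Introduction

Routes in a network and isoforms in a splicing graph are examples of many paths sharing one graph. StrikeTwice (Guichaoua and Laine, 2026) exploits this by encoding the graph once into vertex and pair states. *Ordered selection* then reads the states of the path vertices and of the pairs among them. *Joint reading* also reads the pairs from the path to every other vertex.

With Edge–Vertex Transformers (EVT) at both stages, selection approximates exactly the continuous predictions determined by the stable 2-FWL colors along the path. This theorem leaves the width of the cached states unbounded, and its authors close by asking about compressed caches. We study three forms of that question. How narrow can a universal cache be? Does joint reading help when it adds no distinguishing power? How much do vertex identifiers save?

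**Feature dimensions of equivariant networks.** Generic projections give separating features whose number is about twice the dimension of the input set (Dym and Gortler, 2025). For 2-FWL networks, Hordan et al. (2024) separate any given distinguishable pair of graphs with one feature. They handle all such pairs in a $d$-dimensional family with $2d+1$ features. These results suggest a cache width of $O(n^2)$, but an encoder tailored to one scalar target could need much less.

**Topological lower bounds.** Wagstaff et al. (2022) and Syed et al. (2026) bound from below the dimension of the pooled vector in universal set networks. There, all information passes through one bottleneck. A pair cache has no such bottleneck, since the input itself is a cache of width one. Our lower bounds instead force an equivariant encoder to give the accessed states a symmetry that the graph lacks. They combine a parity gadget in the style of Cai et al. (1992) with a Borsuk–Ulam argument for products of spheres (Fadell and Husseini, 1988).

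**Cell sampling and continuous measurements.** Cell sampling bounds the size of a data structure by finding few cells that answer many queries (Siegel, 2004; Panigrahy et al., 2010). For discrete cells, such counting bounds need not be tight, as shown for nonadaptive data structures by Golovnev et al. (2021) and for adjacency labels by Hatami and Hatami (2022). We show that the continuous analogue is tight up to a constant when queries read boundedly many cells. The construction uses two existing ideas. A few continuous coordinates can carry arbitrarily much discrete information, as in Krieg et al. (2024). Queries that involve only heavy objects can be tabulated separately, as in Cohen and Porat (2010).

**Contributions.**

1. **Incompressibility from three positions on.** We construct a compact family of graphs, each with distinct stable vertex colors, and two paths per graph. Their labels are determined by the selected profile. Below width $cn^2$, for an absolute constant $c>0$, no continuous equivariant encoder lets a selection reader beat the constant predictor in worst-case error (Theorem 3).
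2. **A width theorem for prescribed access patterns.** If every query reads at most $a$ cells, the optimal width lies between a density $\delta$ and $6a\delta+2$ (Theorem 5).
3. **Matching bounds for both interfaces.** For fixed $k$, we find the order of the optimal width on all graphs, on graphs with distinct stable vertex colors, and on graphs with identifiers (Theorem 2).

## 2 Reusable Caches and Their Readers

**Graphs, paths and profiles.** A graph is a pair $G=(X,Y)\in\mathbb R^n\times\mathbb R^{n\times n}$. A path is a sequence $P=(p_1,\dots,p_k)\in[n]^k$, possibly with repeated visits. The 2-FWL colors are the formal objects

$$c^0_{ij}=(y_{ij},y_{ji},x_i,x_j,\mathbf 1_{i=j}),\qquad c^{t+1}_{ij}=\big(c^t_{ij},\{\!\{(c^t_{iu},c^t_{uj}):u\in[n]\}\!\}\big).$$

The stable color is $c^\star_{ij}=c^{2n^2}_{ij}$. For fixed $n$ and $k$, the selected and joint profiles are

$$\Psi_{\rm ST}(G,P)=(c^\star_{p_sp_t})_{s,t\in[k]},\qquad \Gamma(G,P)=\{\!\{(c^\star_{p_su})_{s\in[k]}:u\in[n]\}\!\}.$$

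We use three results of Guichaoua and Laine (2026).

- **(F1)** Consider EVTs with tokenwise affine input and output maps of any prescribed widths. On a compact set of graphs, they uniformly approximate every continuous map whose outputs at $i$ and $(i,j)$ are functions of $c^\star_{ii}$ and $c^\star_{ij}$, respectively (their Theorem 1).
- **(F2)** The color $c^\star_{ij}$ determines $c^0_{ij}$, $c^\star_{ji}$, $c^\star_{ii}$, $c^\star_{jj}$, the multiset $\{\!\{(c^\star_{iu},c^\star_{uj}):u\in[n]\}\!\}$, and the multiset of all pair colors. This holds across graphs (their stable-color reconstruction lemma).
- **(F3)** $\Gamma$ determines $\Psi_{\rm ST}$, and the converse holds for $k\le2$ (their Theorem 8).

**Caches and views.** A cache of *width* $w$ consists of states $\tilde x_i,\tilde y_{ij}\in\mathbb R^w$ computed from $G$ alone. Each of the two views of a path contains the vertex states $(\tilde x_{p_s})_s$.

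- The *selected view* adds the array $(\tilde y_{p_sp_t},\mathbf 1_{p_s=p_t})_{s,t}$.
- The *joint view* adds the multiset, over $u\in[n]$, of the columns $(\tilde y_{p_su},\mathbf 1_{p_s=u})_s$.

The joint view determines the selected view. A *reader* is a real function of the view.

A *model of width $w$* is an EVT whose output map has width $w$, followed by a continuous reader. Its depth and internal widths are unrestricted. For selection, our upper bounds can be realized with an EVT reader, hence within StrikeTwice (Lemma A.1).

**Definition 1 (Universal width).** Let $\mathcal K$ be a class of $n$-vertex graphs. The width $w_{\rm sel}(\mathcal K,k)$ is the least $w\ge1$ with the following property. On every compact $S\subseteq\mathcal K\times[n]^k$, every continuous $f:S\to\mathbb R$ determined by $\Psi_{\rm ST}$ is a uniform limit of selection models of width $w$. The width $w_{\rm joint}(\mathcal K,k)$ is defined in the same way, using $\Gamma$ and joint views.

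The encoder may depend on $S$, on $f$ and on the accuracy. We consider three classes $\mathcal G_n\supset\mathcal D_n\supset\mathcal I_n$:

- $\mathcal G_n$ contains all graphs.
- $\mathcal D_n$ contains the graphs whose $n$ colors $c^\star_{ii}$ are distinct.
- $\mathcal I_n$ contains the graphs with identifiers $x_i=i$.

On $\mathcal D_n$, the selected profile already determines $(G,P)$ up to relabeling (Appendix A.3). Any difference between the interfaces on this class is therefore a difference in cost.

## 3 Width of Universal Caches

### 3.1 Selection, joint reading and identifiers

**Theorem 2 (Universal cache widths).** *Let $n\ge25$, $k\ge3$ and $r=\lfloor(n-18)/7\rfloor$. The universal widths lie in the following intervals.*

| Class | $w_{\rm sel}$ | $w_{\rm joint}$ |
|---|---|---|
| $\mathcal G_n$ | $[\,r^2/42,\ 2n^2+2n+1\,]$ | $[\,r^2/114,\ 2n^2+2n+1\,]$ |
| $\mathcal D_n$ | $[\,r^2/42,\ 2n^2+2n+1\,]$ | $[\,r^2/(6n+6),\ 2n+3\,]$ |
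| $\mathcal I_n$ | $[\,\tfrac18n^{2-4/k},\ 6k^2n^{2-4/k}+2\,]$ | $[\,\tfrac14n^{1-2/k},\ 6k\,n^{1-2/k}+3\,]$ |

*The lower bounds remain valid for arbitrary continuous permutation-equivariant encoders and arbitrary readers. For $k\le2$, all six widths equal one.*

For $k=3$, a universal selection cache on $\mathcal D_n$ thus holds $\Theta(n^4)$ coordinates, although there are only $n^3$ queries. Identifiers reduce this to $\Theta(n^{8/3})$.

### 3.2 A parity obstruction

**Theorem 3 (Lower bounds for equivariant caches).** *Let $n,k,r$ be as in Theorem 2. There are compact families $\mathcal F\subset\mathcal D_n$ and $\mathcal F_0\subset\mathcal G_n$ of complete undirected graphs with positive weights, and two paths $P^+,P^-$, such that the target $f(G,P^\pm)=\pm1$ is determined by $\Psi_{\rm ST}$ on $\mathcal F\cup\mathcal F_0$. Every continuous equivariant encoder of width $w$, with any reader, has uniform error at least $1$ in each of the following cases:*

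- *(a) selection on $\mathcal F$, if $42w<r^2$;*
- *(b) joint reading on $\mathcal F$, if $6(n+1)w<r^2$;*
- *(c) joint reading on $\mathcal F_0$, if $114w<r^2$.*

*Proof sketch.* We start from a graph on which $\{\pm1\}^3$ acts by automorphisms. A cache with this symmetry gives $P^+$ and $P^-$ the same view. We perturb the weights along spheres of dimension $r^2-1$, so that stable colors distinguish the two paths. If the accessed states have fewer than $r^2$ coordinates, they regain the full symmetry at some perturbation. The full proof is in Appendix B. ∎

**Corollary 4 (Both stages must be wide).** *Consider a StrikeTwice model with graph-stage widths $d_{\mathcal X},d_{\mathcal Y}$ and path-stage widths $q_{\mathcal X},q_{\mathcal Y}$. If its uniform error for $f$ on $\mathcal F$ is below $1$, then both $\max(d_{\mathcal X},d_{\mathcal Y})$ and $\max(q_{\mathcal X},q_{\mathcal Y})$ are at least $r^2/42$.*

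*Proof.* The first bound is Theorem 3(a). The affine bridge between the stages adds a linear image of each state to a term that depends only on position and equality tags. Applying these linear maps to the whole cache gives an equivariant cache of width $\max(q_{\mathcal X},q_{\mathcal Y})$. Its selected view determines the prediction, so Theorem 3(a) applies again. ∎

The target can be made elementary. After adding four vertices, (a) gives error at least $1/2$ for the number of common neighbors of a triangle (Remark B.2). This is the target of the Latin-square experiments of Guichaoua and Laine. Joint reading computes it at width one.

### 3.3 Arbitrary access patterns

Identifiers remove the constraint of equivariance, and the remaining problem no longer refers to graphs. Let $\mathcal C$ be a finite set of cells and $\mathcal Q$ a nonempty finite set of queries. Query $q$ reads a prescribed nonempty set $N(q)\subseteq\mathcal C$ of at most $a$ cells. Write $N(Q)=\bigcup_{q\in Q}N(q)$. For an input dimension $D\ge1$, define the density

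$$\delta=\max\Big\{\frac{|Q|}{|N(Q)|}:Q\subseteq\mathcal Q,\ 1\le|Q|\le D\Big\}.$$

A *scheme of width $w$* on $S\subset\mathbb R^D$ consists of continuous maps $L_c:S\to\mathbb R^w$ for the cells and continuous readers $g_q$ for the queries. Its error for $f:S\to\mathbb R^{\mathcal Q}$ is

$$\sup_{x\in S,\ q\in\mathcal Q}\big|f_q(x)-g_q\big((L_c(x))_{c\in N(q)}\big)\big|.$$

**Theorem 5 (Density determines width).**

- *(a) If $w<\delta$, some linear map $f:[-1,1]^D\to[-1,1]^{\mathcal Q}$ forces error at least $1$ on every scheme of width $w$.*
- *(b) For every compact $S\subset\mathbb R^D$, every continuous $f:S\to\mathbb R^{\mathcal Q}$ and every $\varepsilon>0$, some scheme of width at most $6a\delta+2$ has error below $\varepsilon$.*

For example, give each of $M$ objects one cell and each pair of objects one query. Width $O(\sqrt D)$ then suffices for all pairwise predictions, however large $M$ is.

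*Proof sketch.* Part (a) is cell sampling, with the Borsuk–Ulam theorem in place of counting. For (b), we round the answers continuously so that at most $D$ of them are off a grid at any input. A cell that serves few off-grid queries stores all its answers in a low-dimensional set. The other cells are so few that the queries reading only them form a sparse system. A continuous priority order distributes these remaining queries among the cells. The full proof is in Appendix C.1. ∎

### 3.4 Sharpness of the bounds

*Proof of Theorem 2.* Theorem 3 and (F3) give the lower bounds in the first two rows. The corresponding upper bounds adapt the generic-projection method and are proved in Appendix A.3, together with the case $k\le2$. Appendix C.2 derives the last row from Theorem 5 and its proof. ∎

## 4 Conclusion and Open Questions

On graphs with distinct stable vertex colors, selection and joint reading approximate the same predictions. For paths with at least three positions, their optimal widths nevertheless differ by a factor of order $n$. For fixed $k$, both interfaces then read $\Theta(n^2)$ coordinates per query, as many as the input contains up to a constant. Identifiers reduce both widths by a polynomial factor, whose exponent decreases with the path length.

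The lower bounds concern uniform error and leave room for narrow caches that perform well on average. The upper bounds give no control of precision, Lipschitz constants or encoding time.

We leave two problems open. Is the factor $a$ in Theorem 5 necessary? What are the optimal widths with identifiers when encoders and readers have polynomially bounded Lipschitz constants?

## A Neural Realization and Generic Projections

### A.1 From continuous caches to networks

We use the following fact repeatedly.

(★) Let $v$ be a continuous map from a compact space to a metric space $V$. If a continuous real function $F$ is constant on the fibers of $v$, then $F=g\circ v$ for a continuous $g:V\to\mathbb R$.

Indeed, $v$ is a quotient map onto its closed image, and the Tietze theorem extends $g$ from that image.

**Lemma A.1 (Realization).** *Let $S$ be a compact set of graph–path inputs. Suppose a cache of width $w$ depends continuously on the graphs occurring in $S$, with $\tilde x_i$ a function of $c^\star_{ii}$ and $\tilde y_{ij}$ a function of $c^\star_{ij}$. Then every continuous $F:S\to\mathbb R$ determined by its view is a uniform limit of models of width $w$. For selection, these can be StrikeTwice models with EVT at both stages.*

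*Proof.* Views lie in a Euclidean space or in its quotient by column permutations. By (★), $F$ is a continuous function $g$ of the view, and $g$ is uniformly continuous on bounded sets. By (F1), EVT encoders approximate the cache uniformly. This proves the first claim.

For selection, the path-stage input is a graph on the $k$ positions, with distinct position codes. By (F2), each of its stable colors determines the whole indexed array. Hence (F1) gives a path EVT that approximates $g$ at every position. The output map of the encoder and the input map of the reader merge into the affine bridge. ∎

### A.2 A polynomial code for stable colors

**Lemma A.2.** *There are polynomial maps $h_{ij}:\mathcal G_n\to\mathbb R^J$, for some $J$, such that $h_{ij}(G)=h_{i'j'}(G')$ exactly when $c^\star_{ij}(G)=c^\star_{i'j'}(G')$. Any $2n$ distinct values of these maps are linearly independent.*

*Proof.* We use power sums, as in Maron et al. (2019). Let $\mu(z)$ list all monomials of degree below $2n$ in $z$. Given at most $2n$ distinct points, a product of fewer than $2n$ affine functions can vanish at all but any chosen one. Their images under $\mu$ are therefore independent. In particular, $\sum_u\mu(z_u)$ determines any multiset of $n$ points $z_u$.

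Put $h^0_{ij}=c^0_{ij}$ and $h^{t+1}_{ij}=\big(h^t_{ij},\sum_u\mu(h^t_{iu},h^t_{uj})\big)$. By induction, $h^t$ and $c^t$ have the same equalities. Take $h_{ij}=\mu(h^{2n^2}_{ij})$. ∎

### A.3 Upper bounds without identifiers

**Short paths.** For $k\le2$, (F2) and (F3) show that any admissible target is determined by $c^\star_{p_1p_k}$. By (★), it equals $g(h_{p_1p_k})$ for a continuous $g$. Store $\tilde y_{ij}=g(h_{ij})$ and $\tilde x_i=0$, and apply Lemma A.1.

**Generic projections.** Let $\Delta$ be a polynomial map from $\mathbb R^e$ to $J\times b$ matrices, and suppose $wb>e$. The points $z$ where $\Delta(z)$ has rank $b$ form an open set. Over this set, the pairs $(z,W)$ with $W\in\mathbb R^{w\times J}$ and $W\Delta(z)=0$ form a smooth manifold of dimension $e+w(J-b)<wJ$. Its projection to $W$ has measure zero. Thus almost every $W$ satisfies

$$W\Delta(z)\ne0\quad\text{whenever }\Delta(z)\text{ has rank }b.\tag{1}$$

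One $W$ can be chosen for finitely many maps $\Delta$. Below, $z=(G,G')$ and $e=2n^2+2n$. The cache is $\tilde y_{ij}=Wh_{ij}$ and $\tilde x_i=Wh_{ii}$.

**All graphs.** Apply (1) with $b=1$ and $w=e+1$ to all differences $h_{ij}(G)-h_{i'j'}(G')$. Each pair state then determines its stable color, so each view determines the corresponding profile. Lemma A.1 gives the bound $2n^2+2n+1$ for both interfaces.

**Distinct vertex colors.** Let $G,G'\in\mathcal D_n$, and suppose $c^\star_{p_sp_s}(G)=c^\star_{p'_sp'_s}(G')$ for all $s$. By (F2), the two graphs have the same multiset of pair colors. Match their vertices by diagonal color. A pair color determines both endpoint colors, so this bijection preserves all pair colors, and hence all features. It maps $P$ to $P'$. Thus the selected diagonal colors determine $(G,P)$ up to relabeling.

Now apply (1) with $b=n$ and $w=2n+3$ to the matrices with columns

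$$h_{pu}(G)-h_{p'\pi(u)}(G'),\qquad u\in[n],$$

for all vertices $p,p'$ and all permutations $\pi$. Suppose $G,G'\in\mathcal D_n$ and $c^\star_{pp}(G)\ne c^\star_{p'p'}(G')$. The $2n$ pair colors involved have different pairs of endpoint colors, so the matrix has rank $n$ by Lemma A.2. The cached rows of $p$ and $p'$ then differ as multisets. Consequently, the joint view determines the selected diagonal colors, and therefore $\Gamma$. Lemma A.1 gives $w_{\rm joint}(\mathcal D_n,k)\le2n+3$. ∎

## B Proof of the Parity Obstruction

### B.1 The graphs

Let $Z=\{\pm1\}^3$, with coordinate characters $\eta_1,\eta_2,\eta_3$. Put

$$\xi_1=\eta_2\eta_3,\quad \xi_2=\eta_3\eta_1,\quad \xi_3=\eta_1\eta_2,\qquad (\chi_1,\chi_2,\chi_3)=(\xi_1,\eta_1,\eta_2).$$

The characters $\chi_\ell$ form a basis of the character group.

For a subgroup $\Lambda$ of characters, a *class of type $\Lambda$* is a copy of $Z/\bigcap_{\chi\in\Lambda}\ker\chi$, on which $Z$ acts by translation. Each $\chi\in\Lambda$ is a sign function on the class, with $\chi(gu)=\chi(g)\chi(u)$. These functions separate its elements. The vertex set is the disjoint union of the following classes, with indices $s$ taken modulo three.

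| Classes | Type | Size of each |
|---|---|---|
| Terminals $T_s=\{a_s^+,a_s^-\}$, $s\in[3]$ | $\langle\xi_s\rangle$, with $\xi_s(a_s^\pm)=\pm1$ | 2 |
| Gates $B_s$, $s\in[3]$ | $\langle\eta_{s+1},\eta_{s+2}\rangle$ | 4 |
| Memory classes $M_{\ell,i}$, $\ell\in[3]$, $i\in[r]$ | $\langle\chi_\ell\rangle$ | 2 |
| Fixed vertices $z_1,\dots,z_{n-18-6r}$ | trivial | 1 |

There are at least $r$ fixed vertices. Number the classes by positive integers, and do the same for the $Z$-orbits of unordered pairs $\{u,v\}$, with $u=v$ allowed. Let $x_u$ be the number of the class of $u$. Let $y_{uv}$ be three times the number of the orbit of $\{u,v\}$.

Let $A=(A^1,A^2,A^3)$ be a triple of $r\times r$ matrices of Frobenius norm at most one. The graph $G(A)$ is obtained by adding

$$\chi_\ell(u)A^\ell_{ij}\quad\text{to }y_{uz_j}\text{ and }y_{z_ju},\qquad u\in M_{\ell,i},\ j\in[r].$$

Relabeling by $g\in Z$ gives

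$$g\cdot G(A)=G\big(\chi_1(g)A^1,\chi_2(g)A^2,\chi_3(g)A^3\big).\tag{2}$$

Define

$$\mathcal F=\{G(A):\|A^1\|=\|A^2\|=\|A^3\|=1\},\qquad \mathcal F_0=\{G(A^1,0,0):\|A^1\|=1\}.$$

The queries are $P^\pm=(a_1^+,a_2^+,a_3^\pm)$. For $k>3$, repeat these three vertices cyclically.

### B.2 What stable colors determine

Call a quantity attached to vertices or pairs *visible* if it is a function of their stable color, with one function serving all graphs $G(A)$. By (F2), a visible vertex quantity is also visible at any pair containing that vertex. Products of visible quantities are visible. So is the average of $\alpha(u,v)\beta(v,u')$ over $v$ in a class, when $\alpha$ and $\beta$ are visible.

The initial color of $(u,v)$ gives both classes. Rounding $y_{uv}/3$ gives the orbit of $\{u,v\}$, and hence the added perturbation. If a character $\chi$ belongs to both types, then $\chi(u)\chi(v)$ is constant on orbits and is therefore visible.

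The perturbation $\chi_\ell(v)A^\ell_{ij}$ is visible at $v\in M_{\ell,i}$. Multiply it by $\chi_\ell(u)\chi_\ell(v)$ and average over $v$. This shows that

$$\chi_\ell(u)A^\ell\ \text{ is visible at every vertex }u\text{ whose type contains }\chi_\ell.\tag{3}$$

**The target is determined by the selected profile.** For $b\in B_2$, $v\in B_1$ and $b'\in B_3$,

$$[\eta_3(b)\eta_3(v)]\,[\xi_1(v)A^1]\,[\eta_2(v)\eta_2(b')]=\eta_3(b)\eta_2(b')A^1.$$

Averaging over $v$ shows that the right side is visible at $(b,b')$. Multiplying by $\eta_1(b)\eta_1(b')$ gives $\xi_2(b)\xi_3(b')A^1$. Next multiply by $\xi_2(u)\xi_2(b)$ and $\xi_3(b')\xi_3(u')$, averaging first over $b$ and then over $b'$. It follows that $\xi_2(u)\xi_3(u')A^1$ is visible on $T_2\times T_3$.

The selected profile of $P^\pm$ therefore determines $\pm A^1$ from its second and third positions. By (3), it determines $A^1$ from its first position. Their inner product is $\pm1=f(G,P^\pm)$.

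**The graphs in $\mathcal F$ have distinct vertex colors.** Different classes have different vertex features. Since every $A^\ell$ is nonzero, (3) separates the vertices of each memory class. It also separates those of $B_1$ and $B_3$, whose types are $\langle\chi_1,\chi_3\rangle$ and $\langle\chi_2,\chi_3\rangle$.

Suppose $v$ has a unique color and its type shares $\chi$ with that of $u$. Within this graph, $c^\star_{uu}$ then determines $\chi(u)\chi(v)$, by (F2). This separates $B_2$, which shares $\eta_3$ with $B_1$ and $\eta_1$ with $B_3$. It then separates each $T_s$, which shares $\xi_s$ with $B_s$. Hence $\mathcal F\subset\mathcal D_n$.

### B.3 Symmetric states confuse the two paths

Let $T=T_1\cup T_2\cup T_3$. Let $\pi$ act as $(-1,1,1)\in Z$ on $T_3\cup B_3$ and as the identity elsewhere. Then $\pi P^+=P^-$. We claim that

$$(\pi p,\pi u)\text{ lies in the }Z\text{-orbit of }(p,u)\quad\text{for all }p\in T\text{ and all vertices }u.\tag{4}$$

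This is clear if both or neither of $p,u$ lie in $T_3\cup B_3$. Otherwise, the types of their classes intersect trivially. Indeed, only the types of $T_3$ and $B_3$ contain $\xi_3$, and neither of these contains $\xi_1$ or $\xi_2$. The two sets of characters can then be prescribed independently, so $Z$ is transitive on the product of the two classes. This proves (4).

Fix a continuous equivariant encoder of width $w$, and a union of classes $U\supseteq T$. Let $R_U(A)$ list the states $\tilde x_p$ and $\tilde y_{pu}$ of $G(A)$, for $p\in T$ and $u\in U$. It has $6(|U|+1)w$ coordinates, which $Z$ permutes. By (2), the map $R_U$ is equivariant. If $R_U(A)$ is fixed by $Z$, then (4) gives

$$\tilde x_{\pi p}=\tilde x_p,\qquad \tilde y_{\pi p,\pi u}=\tilde y_{pu}\qquad(p\in T,\ u\in U).\tag{5}$$

### B.4 Narrow encoders produce symmetric states

**Lemma B.1.** *If $6(|U|+1)w<r^2$, then $R_U(A)$ is fixed by $Z$ for some $G(A)\in\mathcal F$.*

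*Proof.* Subtract from $R_U(A)$ its average under $Z$. This gives an equivariant map from $(S^{r^2-1})^3$ to a direct sum of $d<r^2$ nontrivial characters. We need a zero of this map.

The $\chi_\ell$ form a basis, so $Z$ acts freely on the product of spheres, with quotient $(\mathbb{RP}^{r^2-1})^3$. The mod-2 cohomology ring of the quotient is

$$\mathbb F_2[t_1,t_2,t_3]/(t_1^{r^2},t_2^{r^2},t_3^{r^2}).$$

The map is a section of a sum of $d$ line bundles over this quotient. The bundle of the character $\prod_{\ell\in I}\chi_\ell$ has first Stiefel–Whitney class $\sum_{\ell\in I}t_\ell$. The top class of the sum is therefore a product of $d$ nonzero linear forms. This is a nonzero polynomial of degree below $r^2$, so it is nonzero in the quotient ring. Every section of a bundle with nonzero top Stiefel–Whitney class has a zero (Milnor and Stasheff, 1974, §4). ∎

*Proof of Theorem 3.* Section B.2 proves the claims about the target and the families. In each case, it remains to find a graph on which $P^+$ and $P^-$ have the same view. Any reader then errs by at least $1$ on one of them.

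(a) Apply Lemma B.1 with $U=T$. By (5), the selected views agree.

(b) Apply Lemma B.1 with $U$ the whole vertex set. By (5), $\pi$ matches the columns of the two joint views, including their equality tags.

(c) Let $U=T\cup B_1\cup B_2\cup B_3$, so that $R_U$ has $114w\le r^2-1$ coordinates. The Borsuk–Ulam theorem gives a unit matrix $A^1$ with $R_U(A^1,0,0)=R_U(-A^1,0,0)$. By (2), this value is fixed by $Z$. Hence (5) matches the vertex states and the columns indexed by $U$.

For $u\notin U$, it remains to show that $\tilde y_{a_3^+u}=\tilde y_{a_3^-u}$. The elements $(-1,1,1)$ and $(1,-1,-1)$ both have $\xi_1=1$ and $\xi_3=-1$. By (2), both are automorphisms of $G(A^1,0,0)$, and both exchange $a_3^+$ with $a_3^-$. The type of $u$ is trivial, $\langle\xi_1\rangle$, $\langle\eta_1\rangle$ or $\langle\eta_2\rangle$, so at least one of them fixes $u$. Equivariance gives the required equality. ∎

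**Remark B.2 (Common neighbors).** Add one class of type $\langle\xi_1,\xi_2\rangle$ to the construction of $\mathcal F$. Declare each of its four vertices $u$ adjacent to the terminals $a_s^{\xi_s(u)}$, $s\in[3]$. Declare terminals in different classes adjacent, and no other pairs. This relation is $Z$-invariant, so it can be read from the rounded weights.

The triangles $P^+$ and $P^-$ have one and zero common neighbors, respectively. The new vertices get distinct colors through $T_1$ and $T_2$. The proof of (a) uses (4) only inside $T$, so it is unchanged. Selection with $42w<r^2$ thus has error at least $1/2$ on the common-neighbor count. A joint reader computes this count from a cache holding only adjacency.

## C Access Patterns and Identifiers

### C.1 Proof of Theorem 5

**Lower bound.** Choose $Q$ attaining $\delta$. Let the functions $f_q$, $q\in Q$, be distinct coordinates of $x$, and set the other $f_q$ to zero. Restrict $x$ to the boundary of the cube in these $|Q|$ coordinates, which is a sphere of dimension $|Q|-1$. The cells in $N(Q)$ hold $w|N(Q)|\le|Q|-1$ coordinates. By the Borsuk–Ulam theorem, they agree at some antipodal points $x$ and $-x$. Some $q\in Q$ has $|f_q(x)-f_q(-x)|=2$, so the error is at least $1$. Continuity of the readers is not used.

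**Upper bound.** After rescaling $f$, it suffices to obtain error below $2$. Put $m=\lfloor a\delta\rfloor$. A single query shows that $\delta\ge1/a$, so $m\ge1$. Let $\mathcal Q_c=\{q:c\in N(q)\}$.

*Step 1: continuous rounding.* Choose a polynomial map $\hat f:\mathbb R^D\to\mathbb R^{\mathcal Q}$ with $|\hat f_q-f_q|<1$ on $S$. Fix a set of $D+1$ queries. The translations that make all their values integers at some $x$ form a countable union of polynomial images of $\mathbb R^D$ in $\mathbb R^{D+1}$. This is a null set. After a small translation, we may therefore assume that at most $D$ coordinates of $\hat f(x)$ are integers at every $x$.

Let $u_q(x)=\operatorname{dist}(\hat f_q(x),\mathbb Z)$. By compactness, there is $\gamma\in(0,\tfrac12)$ such that every $x\in S$ has at most $D$ queries with $u_q(x)\le\gamma$. Call these queries *active* at $x$.

Let $\sigma:\mathbb R\to\mathbb R$ equal $j$ on $[j+\gamma,\,j+1-\gamma]$ for each integer $j$, and interpolate linearly in between. Put $F_q=\sigma\circ\hat f_q$. Then $F_q$ is continuous, $|F_q-f_q|<2$, and $F_q(x)$ is an integer unless $q$ is active at $x$. We will represent $F$ exactly.

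*Step 2: light cells store all their answers.* Call $c$ *heavy* at $x$ if more than $m$ queries of $\mathcal Q_c$ are active, and *light* otherwise. Let $\theta_c(x)$ be the $(m+1)$-st smallest of the values $u_q(x)$, $q\in\mathcal Q_c$. Put $\theta_c=1$ if $|\mathcal Q_c|\le m$. The continuous function $\varphi_c=\max(\theta_c-\gamma,0)$ vanishes exactly where $c$ is heavy. Define

$$L'_c(x)=\varphi_c(x)\,\big(1,(F_q(x))_{q\in\mathcal Q_c}\big).$$

If $c$ is light, this vector determines $F_q(x)$ for all $q\in\mathcal Q_c$. It then lies in the span of one vector $(1,z)$, with $z$ a bounded integer vector, and at most $m$ coordinate vectors. If $c$ is heavy, it is zero. The image of $L'_c$ thus lies in finitely many linear subspaces of dimension at most $m+1$.

*Step 3: the remaining queries are sparse.* Let $H(x)$ be the set of heavy cells, and let $\mathcal H=\{H(x):x\in S\}$. For $H\in\mathcal H$, put $E_H=\{q:N(q)\subseteq H\}$. Step 2 answers every query outside $E_{H(x)}$.

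Counting incidences between cells and active queries gives $(m+1)|H|\le aD$. Since $m+1>a\delta$, it follows that $\delta|H|<D$. If $E_H$ contained $D$ queries, the definition of $\delta$ would give $D\le\delta|H|$. Hence $|E_H|<D$.

Every nonempty $Q\subseteq E_H$ therefore satisfies $|Q|\le\delta|N(Q)|$, and has at most $a\delta|N(Q)|$ incidences with cells. Some cell of $N(Q)$ is thus read by at most $m$ queries of $Q$. Starting from $Q=E_H$, place one such query last, remove it, and repeat. Then place all queries outside $E_H$ after those of $E_H$. This gives a bijection $o_H:\mathcal Q\to\{1,\dots,|\mathcal Q|\}$ with the following property:

$$\text{each }q\in E_H\text{ has a cell }c\in N(q)\text{ with }\ \big|\{q'\in\mathcal Q_c:o_H(q')\le o_H(q)\}\big|\le m.\tag{6}$$

*Step 4: a continuous priority order.* The order $o_{H(x)}$ jumps as $x$ moves. We combine the orders by a weighted maximum, which preserves (6). Put

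$$\psi_H(x)=\prod_{c\notin H}\varphi_c(x),\qquad \rho_q(x)=\max_{H\in\mathcal H}\ \psi_H(x)\,o_H(q).$$

We have $\psi_H(x)>0$ exactly when $H(x)\subseteq H$. Each $\rho_q$ is therefore continuous and positive.

Let $q\in E_{H(x)}$, and let $H$ attain the maximum defining $\rho_q(x)$. Then $\psi_H(x)>0$, so $q\in E_H$. If $\rho_{q'}(x)\le\rho_q(x)$, then

$$\psi_H(x)\,o_H(q')\le\rho_{q'}(x)\le\rho_q(x)=\psi_H(x)\,o_H(q),$$

and so $o_H(q')\le o_H(q)$. By (6), some $c\in N(q)$ has at most $m$ queries $q'\in\mathcal Q_c$ with $\rho_{q'}(x)\le\rho_q(x)$. This cell is heavy, so $|\mathcal Q_c|>m$.

For every cell with $|\mathcal Q_c|>m$, let $\tau_c(x)$ be the $(m+1)$-st smallest of the values $\rho_{q'}(x)$, $q'\in\mathcal Q_c$. Put $\lambda_{q,c}=\max(\tau_c-\rho_q,0)$. For the other cells, put $\lambda_{q,c}=0$. These functions are continuous, and at most $m$ of them are positive at any cell and input. By the previous paragraph, every $q\in E_{H(x)}$ has a cell $c\in N(q)$ with $\lambda_{q,c}(x)>0$. Define

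$$L''_c(x)=\big(\lambda_{q,c}(x),\ \lambda_{q,c}(x)F_q(x)\big)_{q\in\mathcal Q_c}.$$

This vector has at most $2m$ nonzero coordinates.

*Step 5: compression and decoding.* The values of $(L'_c,L''_c)$ lie in finitely many linear subspaces of dimension at most $3m+1$. Their differences lie in finitely many subspaces of dimension at most $6m+2$. A generic linear map $W_c$ into $\mathbb R^{6m+2}$ is injective on each of the latter. Thus $L_c=W_c(L'_c,L''_c)$ is continuous and determines both $L'_c$ and $L''_c$.

At every $x$, query $q$ reads a cell with $\varphi_c(x)>0$ or a cell with $\lambda_{q,c}(x)>0$. In either case, $F_q(x)$ is the ratio of two recovered coordinates. Hence $(L_c(x))_{c\in N(q)}$ determines $F_q(x)$, and (★) gives a continuous reader. The width is $6m+2\le6a\delta+2$. ∎

### C.2 Graphs with identifiers

On $\mathcal I_n$, the color $c^\star_{ij}$ determines $i$, $j$ and $Y$, by (F2). Every continuous target is therefore determined by the selected profile, and every continuous cache satisfies the hypothesis of Lemma A.1. We regard $Y$ as an input of dimension $D=n^2$.

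**Lower bounds.** Put $b=\lceil n^{2/k}\rceil$, so that $b\le\min(n,2n^{2/k})$. Choose $n^2$ paths in $[b]^k$, and let their targets be the $n^2$ entries of $Y\in[-1,1]^{n\times n}$. Syed et al. (2026) use a similar grid for Janossy pooling.

Together, these paths read at most $b^2+b\le8n^{4/k}$ states under selection. They read at most $b(n+1)\le4n^{1+2/k}$ states under joint reading. If these states hold fewer than $n^2$ coordinates, the antipodal argument of Appendix C.1 forces error at least $1$. Therefore

$$w_{\rm sel}(\mathcal I_n,k)\ge\tfrac18n^{2-4/k},\qquad w_{\rm joint}(\mathcal I_n,k)\ge\tfrac14n^{1-2/k}.$$

For both upper bounds, extend each $f(\cdot,P)$ continuously to a common cube, and let $\tilde x_i$ store $i$. The reader then knows $P$.

**Upper bound for selection.** Take $\mathcal C=[n]^2$ and $N(P)=\{(p_s,p_t):s,t\in[k]\}$, with $a=k^2$. For $Q\subseteq[n]^k$, let $Q_{st}$ be its projection to positions $s,t$. Shearer's inequality (Chung et al., 1986) gives

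$$|Q|^{k-1}\le\prod_{s<t}|Q_{st}|\le|N(Q)|^{k(k-1)/2}.$$

Hence $|N(Q)|\ge|Q|^{2/k}$, and $\delta\le D^{1-2/k}=n^{2-4/k}$. Store the cell vectors of Theorem 5 as pair states. Lemma A.1, applied to the output of this scheme, gives $w_{\rm sel}(\mathcal I_n,k)\le6k^2n^{2-4/k}+2$.

**Upper bound for joint reading.** Take $\mathcal C=[n]$ and $N(P)=\{p_1,\dots,p_k\}$, with $a=k$. Since $|Q|\le|N(Q)|^k$, we have $\delta\le n^{2-2/k}$. Theorem 5 gives each vertex $p$ a vector of length at most $6k\,n^{2-2/k}+2$.

Pad this vector with zeros and split it into $n$ equal blocks. Let $\tilde y_{pu}$ store $u$ and the $u$-th block. The joint view then determines the vectors of all path vertices. Lemma A.1 gives

$$w_{\rm joint}(\mathcal I_n,k)\le\Big\lceil\frac{6k\,n^{2-2/k}+2}{n}\Big\rceil+1\le6k\,n^{1-2/k}+3.\qquad∎$$
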